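\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\diag}{\mathrm{diag}}

\title{Necessary and Sufficient Convex Conditions for State-Feedback Control of Lifted LPV Systems Under Uncertain Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies worst-case control of linear parameter-varying (LPV) systems whose initial state lies in a compact set and whose disturbance has bounded energy. The state is measured exactly, the parameters may vary arbitrarily fast, and the disturbance does not feed directly into the performance output. For lifted models of this kind, Sinha and Farhood gave sufficient synthesis conditions. We give convex conditions that hold if and only if some causal, finite-gain stabilizing controller, linear or not, attains the prescribed performance level. Unmeasured parameters are also allowed. The conditions are linear inequalities in unknown functions and reduce to a family of finite linear programs. For a fixed plant with a positive optimal level that satisfies a detectability assumption, the size of these programs is polynomial in the inverse of the accuracy. For time-invariant plants, we further prove that $m$ static gains, one of which is selected from the initial state, certify the optimal level up to the factor $(2m+1)/(2\sqrt{m(m+1)})$, and that this factor is sharp. Two examples show that certificates with a common disturbance multiplier cannot be exact and that linear controllers can be suboptimal by an arbitrarily large factor.
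\end{abstract}

\noindent\textbf{Keywords:} Lifted models $\cdot$ LPV control $\cdot$ uncertain initial conditions $\cdot$ convex duality $\cdot$ minimax control

\section{Introduction}

Lifting methods approximate a nonlinear system by a model that is linear in a higher-dimensional state. When the input matrices of this model depend on scheduling parameters, it is a linear parameter-varying (LPV) system. A controller for such a model must reject disturbances and recover from an initial state that is only known to lie in a set. A natural measure of performance is the largest output energy over this set, the unit ball of disturbances, and all parameter trajectories.

Sinha and Farhood \cite[Theorem~1]{SF} give linear matrix inequalities (LMIs) under which a static, nonstationary LPV controller keeps this measure below a prescribed level, with the initial state in a product of two ellipsoids. Their result continues a line of work that includes \cite{PD,FD}. It is only sufficient, for three reasons. The controller is linear. The storage function is quadratic, with the parameters handled by scalings. Finally, the bound on the disturbance energy is replaced by one multiplier, shared by all initial states and parameter trajectories.

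These restrictions have been relaxed in other settings. Path-dependent LMIs characterize the $\ell_2$-gain that linear controllers with finite memory of the mode can achieve for switched systems \cite{LD}. Nonquadratic Lyapunov functions characterize robust stabilizability \cite{Bl}, and nonlinear feedback can succeed where linear feedback fails \cite{BM}. The recent path-complete framework of \cite{NBBJ} produces piecewise linear controllers with upper bounds on a disturbance-free cost. For linear time-invariant (LTI) plants with a given initial state, Didinsky and Ba\c{s}ar \cite{DB} and Mannini and Rawlings \cite{MRa,MRb} treat the energy bound through a multiplier that depends on that state. We borrow this idea, as well as the use of the remaining disturbance energy as a state, which is described in \cite{MRa}. We also use conjugate storage functions, which Goebel, Teel, Hu, and Lin \cite{GTHL} developed for linear differential inclusions. To our knowledge, no earlier work gives an exact convex condition for the problem of \cite{SF}.

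This paper makes three contributions. All of them assume exact state measurements, no bounds on parameter rates, and no feedthrough from the disturbance to the performance output, as in the state-feedback design for lifted models in \cite{SF}.

First, Theorem~\ref{thm:main} removes all three restrictions. Its convex conditions are necessary and sufficient with respect to all causal, finite-gain stabilizing controllers. They allow any compact initial set and unmeasured parameters, which can represent lifting errors. The key observation is that conjugation in both the state and the remaining disturbance norm turns the Bellman--Isaacs inequality into a family of linear inequalities. The resulting controller stores one scalar for finitely many steps and is static and time-invariant afterwards.

Second, Theorem~\ref{thm:lp} reduces the conditions to finite linear programs and, under a detectability assumption, bounds their size for a fixed plant.

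Third, Theorem~\ref{thm:lti} determines the exact worst-case loss of a design with $m$ multipliers for LTI plants. In particular, the LTI conditions of \cite[Corollary~1]{SF} are within a factor $3/\sqrt8\approx1.061$ of the best nonlinear controller, and this factor is sharp. The example that proves sharpness applies to every certificate with a common multiplier. Thus even a lossless $\ell_2$-gain test, combined with the treatment of initial conditions in \cite{SF}, would not give Theorem~\ref{thm:main}.

Section~\ref{sec:pre} fixes the notation and states the problem. Section~\ref{sec:design} contains the synthesis results, and Section~\ref{sec:analysis} analyzes designs with finitely many multipliers. Examples, limitations, and conclusions follow in Sections~\ref{sec:ex}--\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell_2$-norm of a sequence or the spectral norm of a matrix. Let $\varepsilon(P)=\{x\mid x^TPx\le1\}$ and $\K=\R^N\times[0,\infty)$.

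A function $f$ on $\K$ or $\R^N$ is \emph{regular} if it is positively homogeneous of degree two, is even in its $\R^N$ argument, and satisfies $c_1|\eta|^2\le f(\eta)\le c_2|\eta|^2$ for some $c_1,c_2>0$. The continuous regular functions form the convex cones $\cH(\K)$ and $\cH(\R^N)$. A function on $\R^N$ is also viewed as a function on $\K$ that ignores the last argument. The conjugate of $f$ is
\[
f^\circ(x)=\sup_\eta\,\{2\eta^Tx-f(\eta)\},
\]
where $\eta$ ranges over the domain of $f$. If $f$ is regular, this formula defines a convex function on the whole ambient space, with $0\le f^\circ(x)\le|x|^2/c_1$. On the domain of $f$, it belongs to $\cH$ and satisfies $f^\circ(x)\ge|x|^2/c_2$. Also, $(f/\theta)^\circ=\theta f^\circ$ for $\theta>0$.

\subsection{Lifted LPV Models and the Synthesis Problem}

Consider the plant
\begin{equation}\label{eq:plant}
z_{k+1}=A(\delta_k,\xi_k)z_k+B_1(\delta_k,\xi_k)d_k+B_2(\delta_k,\xi_k)u_k,\qquad e_k=C(\delta_k)z_k+D(\delta_k)u_k,
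\end{equation}
with state $z_k\in\R^N$, control $u_k\in\R^{n_u}$, disturbance $d_k$, and performance output $e_k\in\R^{n_e}$. The measured parameter $\delta_k\in\D$ and the unmeasured parameter $\xi_k\in\Xi$ vary arbitrarily. The sets $\D$ and $\Xi$ and the set $\I$ of initial states are nonempty compact subsets of Euclidean spaces. The matrices are Lipschitz functions of the parameters.

A controller is any sequence of maps $(z_0,\dots,z_k,\delta_0,\dots,\delta_k)\mapsto u_k$. It is \emph{admissible} if, for some $c$,
\[
\|z\|^2+\|u\|^2\le c\,(|z_0|^2+\|d\|^2)
\]
for all $z_0\in\R^N$, all $d\in\ell_2$, and all parameter trajectories. Its performance is
\[
J=\sup\{\|e\|\mid z_0\in\I,\ \|d\|\le1,\ \delta_k\in\D,\ \xi_k\in\Xi\}.
\]
Let $\gamma^\star\in[0,\infty]$ be the infimum of $J$ over admissible controllers.

In the lifted models of \cite{SF}, $z$ approximates $\Phi(x)$, where $x$ is the state of a nonlinear system, and $\delta=\mu(z)$ is treated as a free parameter in $[-1,1]^p$. There is no $\xi$, the matrices $A,C,D$ are constant, $B_1$ and $B_2$ are affine in $\delta$, and $\I=\varepsilon(P)\times\varepsilon(Q)$. The LMIs of \cite[Theorem~1]{SF} establish $J<\gamma$ through a bound
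\begin{equation}\label{eq:common}
\|e\|^2\le\chi+\lambda\|d\|^2\quad\text{for all $z_0\in\I$, $d\in\ell_2$, and parameter trajectories},\qquad \chi+\lambda<\gamma^2.
\end{equation}
In the variables of that paper, $\chi=b(f_{11}+f_{12})$ and $\lambda=bf_2$. We call \eqref{eq:common} a \emph{common-multiplier bound}.

\section{Robust Control Design}\label{sec:design}

The synthesis conditions are indexed by dual variables. A \emph{test} consists of $\delta\in\D$, $y\in\R^{n_e}$, and, for $j=1,\dots,n_u+1$, elements $\xi_j\in\Xi$, $(\zeta_j,\nu_j)\in\K$, and $a_j\ge0$ with $\sum_ja_j^2=1$. It is a \emph{unit test} if $|y|^2+\sum_j(|\zeta_j|^2+\nu_j^2)=1$. The unit tests form a compact set. Write $A_j,B_{1j},B_{2j}$ for the matrices at $(\delta,\xi_j)$, and set
\begin{align*}
\hat\zeta&=C^Ty+\sum_ja_jA_j^T\zeta_j, & \hat\nu&=\sum_ja_j\big(\nu_j^2+|B_{1j}^T\zeta_j|^2\big)^{1/2},\\
\hat v&=D^Ty+\sum_ja_jB_{2j}^T\zeta_j, & \hat b&=\sum_j|B_{1j}^T\zeta_j|^2.
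\end{align*}
Of these, only $\hat\nu$ depends on the $\nu_j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\hat\nu^2\le\hat b+\sum_j\nu_j^2.
\end{equation}
Given $\tau>0$ and functions $f,W$ on $\K$, define
\begin{align*}
\cL f&=\sum_jf(\zeta_j,\nu_j)+|y|^2+\tau|\hat v|^2,\\
F_W(z,r,\delta,u)&=|Cz+Du|^2+\tau^{-1}|u|^2+\sup\big\{W(Az+B_1d+B_2u,\,r_+)\ \big|\ \xi\in\Xi,\ r_+\ge0,\ |d|^2+r_+^2\le r^2\big\}.
\end{align*}
The dependence of $\cL f$ on the test is suppressed. The variable $r$ bounds the norm of the disturbance that is still to come.

\subsection{Controller Synthesis Results}

The first lemma eliminates the control and the disturbance.

\begin{lemma}\label{lem:elim}
Fix $\tau>0$, $\delta\in\D$, and $(z,r)\in\K$.
\begin{enumerate}[(i)]
\item If $W$ is regular, then $F_W(z,r,\delta,u)\ge2\hat\zeta^Tz+2\hat\nu r-\cL W^\circ$ for every $u$ and every test with parameter $\delta$.
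\item If $R\in\cH(\K)$, then $F_{R^\circ}(z,r,\delta,u)=2\hat\zeta^Tz+2\hat\nu r-\cL R$ for some $u$ and some test with parameter $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
G_f(u;\xi,\zeta,\nu)=2\zeta^T(Az+B_2u)+2r\big(\nu^2+|B_1^T\zeta|^2\big)^{1/2}-f(\zeta,\nu).
\]
The maximum of $\zeta^TB_1d+\nu r_+$ over the allowed $(d,r_+)$ is $r(\nu^2+|B_1^T\zeta|^2)^{1/2}$. Hence the supremum in $F_W$ is at least every value of $G_{W^\circ}(u;\cdot)$, and the supremum in $F_{R^\circ}$ equals the maximum of $G_R(u;\cdot)$ over $\Xi\times\K$.

For (i), bound the supremum from below by $\sum_{a_j>0}a_j^2\,G_{W^\circ}(u;\xi_j,\zeta_j/a_j,\nu_j/a_j)$, and add
\begin{equation}\label{eq:young}
|Cz+Du|^2\ge2y^T(Cz+Du)-|y|^2,\qquad \tau^{-1}|u|^2\ge-2\hat v^Tu-\tau|\hat v|^2.
\end{equation}
The terms in $u$ cancel. Indices with $a_j=0$ only add nonnegative terms to $\cL W^\circ$, so (i) follows.

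For (ii), let $u$ minimize the strongly convex function $F_{R^\circ}(z,r,\delta,\cdot)$, and put $y=Cz+Du$. Since $R$ grows quadratically, the maximum of $G_R$ can be restricted to a fixed compact set for all controls near $u$. The subdifferential of the maximum of a compact, continuous family of affine functions is the convex hull of the active gradients \cite[Section~D.4.4]{HL}. By Carath\'eodory's theorem in $\R^{n_u}$, there are therefore $n_u+1$ maximizers $(\xi_j,\zeta_j',\nu_j')$ and convex weights $a_j^2$ such that
\[
D^Ty+\tau^{-1}u+\sum_ja_j^2B_{2j}^T\zeta_j'=0.
\]
Take $(\zeta_j,\nu_j)=a_j(\zeta'_j,\nu'_j)$. Then $u=-\tau\hat v$, so both inequalities in \eqref{eq:young} are equalities. The supremum equals $\sum_ja_j^2G_R(u;\xi_j,\zeta_j',\nu_j')$, and adding the three terms proves (ii).
\end{proof}

The second lemma concerns a regularized value function. A \emph{policy} chooses $u_k$ as a function of $\delta_0,\dots,\delta_k$ and of $(\xi_i,d_i)$ for $i<k$. Once $z_0$ is fixed, every controller induces a policy. For $0<\epsilon\le1/2$, let
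\[
\ell_k=|e_k|^2+\epsilon|z_k|^2+\epsilon|u_k|^2,\qquad
W(z,r)=\epsilon r^2+\inf_{\pi}\ \sup_{\delta,\,\xi,\,\|d\|\le r}\ \sum_{k\ge0}\ell_k,\qquad
\gamma_\epsilon^2=\sup_{z\in\I}W(z,1),
\]
where $\pi$ ranges over policies and $z_0=z$.

\begin{lemma}\label{lem:value}
Suppose $\gamma^\star<\infty$, and let $\tau=1/\epsilon$. Then $W$ is regular, $\limsup_{\epsilon\to0}\gamma_\epsilon\le\gamma^\star$, and there is $M\ge1$, independent of $\epsilon$, such that
\begin{gather}
\epsilon(|z|^2+r^2)\le W(z,r)\le M(|z|^2+r^2),\label{eq:W1}\\
\inf_uF_W(z,r,\delta,u)\le W(z,r)-\epsilon|z|^2\quad\text{for all }\delta\in\D,\label{eq:W2}\\
W(z,r)\ge W(z,0)+W(0,r).\label{eq:W3}
\end{gather}
\end{lemma}

\begin{proof}
Multiplying all signals by a nonzero real number maps policies to policies, which gives homogeneity and evenness. The lower bound in \eqref{eq:W1} comes from $\ell_0$, and the upper bound from one fixed admissible controller. Each admissible controller also gives $\gamma_\epsilon^2\le J^2+O(\epsilon)$, which proves the claim about $\gamma_\epsilon$.

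Write $W'=W-\epsilon r^2$, and let $\pi$ have worst-case cost at most $W'(z,r)+s$, with $s>0$. After any first step, the continuation of $\pi$ is a policy from $z_1$. Thus
\[
\ell_0+W'(z_1,r_+)\le W'(z,r)+s\quad\text{whenever }|d_0|^2+r_+^2\le r^2.
\]
The control $u_0$ depends only on $\delta_0$, and $r_+\le r$. Letting $s\to0$ gives \eqref{eq:W2}.

Next, start the policy $\frac12(\pi(\delta,\xi,d)-\pi(\delta,\xi,-d))$ from the origin. Its trajectory is half the difference of two trajectories of $\pi$ from $z$. The cost is convex and even, so $W'(0,r)\le W'(z,r)$, and this holds for every $z$. Now run $\pi$ for $L$ steps with $d=0$ and arbitrary parameters. Then
\[
\sum_{k<L}\ell_k+W'(0,r)\le\sum_{k<L}\ell_k+W'(z_L,r)\le W'(z,r)+s.
\]
Taking the supremum over $L$ and the parameters, and letting $s\to0$, proves \eqref{eq:W3}.
\end{proof}

Let $H(\zeta)=\max_{z\in\I}|\zeta^Tz|$. For $\I=\varepsilon(P)\times\varepsilon(Q)$ and $\zeta=(\zeta',\zeta'')$, this equals $|P^{-1/2}\zeta'|+|Q^{-1/2}\zeta''|$.

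\begin{thm}\label{thm:main}
Consider the plant \eqref{eq:plant}, and let $\gamma>0$. An admissible controller with $J<\gamma$ exists if and only if there are an integer $\bar h\ge0$, scalars $g,\tau>0$, and functions $S\in\cH(\R^N)$ and $R_0,\dots,R_{\bar h-1}\in\cH(\K)$ such that, with $R_{\bar h}(\zeta,\nu)=S(\zeta)+g\nu^2$,
\begin{align}
\gamma^{-2}(H(\zeta)+\nu)^2&<R_0(\zeta,\nu)&&\text{for all unit vectors }(\zeta,\nu)\in\K,\label{eq:C1}\\
R_k(\hat\zeta,\hat\nu)&<\cL R_{k+1}&&\text{for all unit tests and }0\le k<\bar h,\label{eq:C2}\\
S(\hat\zeta)+g\hat b&<\cL S&&\text{for all unit tests in which every }\nu_j=0.\label{eq:C3}
\end{align}
In that case, the controller can be chosen so that $u_k$ depends only on $(k,z_k,\delta_k)$ and one stored scalar for $k<\bar h$, and only on $(z_k,\delta_k)$ for $k\ge\bar h$.
\end{thm}

For fixed $\bar h$, the conditions are jointly affine in $R_k$, $S$, $g$, $\tau$, and $\gamma^{-2}$. The unknown functions are not required to be convex.

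\begin{proof}
\emph{Sufficiency.} By compactness and homogeneity, there is $\theta\in(0,1)$ such that, on all of $\K$ and for all tests,
\begin{equation}\label{eq:theta}
(H(\zeta)+\nu)^2\le\theta\gamma^2R_0(\zeta,\nu),\qquad R_k(\hat\zeta,\hat\nu)\le\theta\,\cL R_{k+1},\qquad \theta^{-1}S(\hat\zeta)+g\hat b\le\cL S.
\end{equation}
Put $W_k=R_k^\circ$ and $V=S^\circ$, so that $W_{\bar h}(z,r)=V(z)+r^2/g$. The first inequality in \eqref{eq:theta} gives $W_0(z_0,1)\le\theta\gamma^2$ for $z_0\in\I$.

We first define the control for $k\ge\bar h$. By \eqref{eq:cs} and \eqref{eq:theta}, $\theta^{-1}S(\hat\zeta)+g\hat\nu^2\le\cL R_{\bar h}$. Lemma~\ref{lem:elim}(ii) then gives $\min_uF_{W_{\bar h}}(z,r,\delta,u)\le\theta V(z)+r^2/g$. Choosing $r_+^2=r^2-|d|^2$ shows that some $u$ satisfies
\begin{equation}\label{eq:tail}
|Cz+Du|^2+\tau^{-1}|u|^2+V(Az+B_1d+B_2u)\le\theta V(z)+|d|^2/g
\end{equation}
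for all $\xi\in\Xi$ and $|d|\le r$. The sets of such $u$ are nonempty, compact, convex, and decreasing in $r$. Apply the element of least norm in their intersection. It satisfies \eqref{eq:tail} for all $\xi$ and $d$, and in particular $|u|^2\le\tau V(z)$.

For $k<\bar h$, Lemma~\ref{lem:elim}(ii) and \eqref{eq:theta} give $\min_uF_{W_{k+1}}(z,r,\delta,u)\le\theta W_k(z,r)$. Apply the control $u_k$ of least norm subject to
\begin{equation}\label{eq:head}
F_{W_{k+1}}(z_k,r_k,\delta_k,u_k)\le W_k(z_k,r_k).
\end{equation}
Here $r_0=1$ and $r_{k+1}^2=\max\{0,r_k^2-|\tilde d_k|^2\}$, where $(\tilde\xi_k,\tilde d_k)$ reproduces the observed transition from $z_k$ to $z_{k+1}$ with the smallest possible $|\tilde d_k|$. This minimum exists because $\Xi$ is compact, and $|\tilde d_k|\le|d_k|$.

We check admissibility. The function $F_{W_{k+1}}(0,1,\delta,\cdot)$ is even and convex, so its value at $u=0$ is at most $\theta W_k(0,1)$. By uniform continuity and homogeneity, there is $s>0$ such that $u_k=0$ satisfies \eqref{eq:head} whenever $|z_k|\le sr_k$. Otherwise, $r_k<|z_k|/s$ and $|u_k|^2\le\tau W_k(z_k,r_k)$. Hence there is $c$ such that $|u_k|\le c|z_k|$ at all times, whatever the size of $d$. For $k\ge\bar h$, \eqref{eq:tail} gives $V(z_{k+1})\le\theta V(z_k)+|d_k|^2/g$. These two facts imply admissibility.

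Finally, let $z_0\in\I$ and $\|d\|\le1$. Then $r_k^2=1-\sum_{i<k}|\tilde d_i|^2\ge\sum_{i\ge k}|d_i|^2$ for $k\le\bar h$. Evaluating the supremum in \eqref{eq:head} at $(\tilde\xi_k,\tilde d_k,r_{k+1})$ gives $|e_k|^2+W_{k+1}(z_{k+1},r_{k+1})\le W_k(z_k,r_k)$. Summing these inequalities and \eqref{eq:tail}, we obtain
\[
\|e\|^2\le\sum_{k<\bar h}|e_k|^2+V(z_{\bar h})+r_{\bar h}^2/g\le W_0(z_0,1)\le\theta\gamma^2.
\]

\emph{Necessity.} Since $\gamma>\gamma^\star$, Lemma~\ref{lem:value} provides $\epsilon\in(0,1/2]$ with
\begin{equation}\label{eq:eps}
\gamma_\epsilon\le(1-\epsilon)^2\gamma.
\end{equation}
Set $\tau=1/\epsilon$, $\beta=\epsilon/M$, $R=W^\circ$, $S_0=R(\cdot,0)$, and $g_*=1/W(0,1)\in[1/M,1/\epsilon]$. By \eqref{eq:W3}, $S_0$ is the conjugate of $W(\cdot,0)$, and
\begin{equation}\label{eq:psi}
0\le\psi(\zeta,\nu):=R(\zeta,\nu)-g_*\nu^2\le S_0(\zeta).
\end{equation}
The lower bound follows by restricting the supremum that defines $R$ to $z=0$. Restricting it instead to positive multiples of $(\pm z,1)$, with $z\in\I$, gives
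\begin{equation}\label{eq:init}
R(\zeta,\nu)\ge(H(\zeta)+\nu)^2/\gamma_\epsilon^2.
\end{equation}

Combine Lemma~\ref{lem:elim}(i) with \eqref{eq:W2}, and take the supremum over $(z,r)$. Then do the same with $r=0$ and all $\nu_j=0$, using $W(z,0)-\epsilon|z|^2\le(1-\beta)W(z,0)$. For all tests, this yields
\begin{equation}\label{eq:two}
R(\hat\zeta,\hat\nu)\le\cL R,\qquad S_0(\hat\zeta)\le(1-\beta)\cL S_0.
\end{equation}

We next extract a solution of the nonstrict form of \eqref{eq:C3}. Define $S_\infty(\zeta)=\limsup_{\nu\to\infty}\psi(\zeta,\nu)$. This function is even, homogeneous of degree two, and convex, being an upper limit of convex functions. By \eqref{eq:psi}, $0\le S_\infty\le S_0$, so it is continuous. Take a test with all $a_j>0$ and, for large $s$, reset $\nu_j^2=a_j^2s^2-|B_{1j}^T\zeta_j|^2$. Then $\hat\nu=s$ and $\sum_j\nu_j^2=s^2-\hat b$, so the first inequality in \eqref{eq:two} reads
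\[
\psi(\hat\zeta,s)+g_*\hat b\le\sum_j\psi(\zeta_j,\nu_j)+|y|^2+\tau|\hat v|^2.
\]
Taking upper limits as $s\to\infty$ gives
\begin{equation}\label{eq:inf}
S_\infty(\hat\zeta)+g_*\hat b\le\cL S_\infty.
\end{equation}
By continuity, \eqref{eq:inf} holds for all tests. By \eqref{eq:cs}, the function $R_\infty=S_\infty+g_*\nu^2$ therefore satisfies $R_\infty(\hat\zeta,\hat\nu)\le\cL R_\infty$.

It remains to pass slowly from $R$ to $R_\infty$. Let $\bar h=\lceil M/\epsilon^2\rceil$ and, for $0\le k\le\bar h$, define
\[
\tilde R_k=(1-\epsilon)\Big[\Big(1-\frac k{\bar h}\Big)R+\frac k{\bar h}R_\infty\Big]+\epsilon S_0,\qquad
R_k=\Big(1-\epsilon+\frac{\epsilon k}{\bar h}\Big)\tilde R_k.
\]
Then $\tilde R_k(\eta)\ge\beta|\eta|^2$, and $R_{\bar h}=S+g\nu^2$ with $S=(1-\epsilon)S_\infty+\epsilon S_0$ and $g=(1-\epsilon)g_*$. By \eqref{eq:psi}, $\tilde R_k-\tilde R_{k+1}\le S_0/\bar h\le\epsilon\beta S_0$. Since $\cL$ is affine,
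\[
\tilde R_k(\hat\zeta,\hat\nu)\le\cL\tilde R_k-\epsilon\beta\,\cL S_0\le\cL\tilde R_{k+1}.
\]
Also, $\cL(cf)\ge c\,\cL f$ for $0\le c\le1$. On the index sets of \eqref{eq:C2} and \eqref{eq:C3}, respectively, we conclude that
\[
\cL R_{k+1}-R_k(\hat\zeta,\hat\nu)\ge\frac\epsilon{\bar h}\,\cL\tilde R_{k+1}\ge\frac{\epsilon\beta}{\bar h},\qquad
\cL S-S(\hat\zeta)-g\hat b\ge\epsilon\beta\,\cL S_0\ge\frac{\epsilon\beta}M.
\]
Lastly, $R_0\ge(1-\epsilon)^2R$. Together with \eqref{eq:eps} and \eqref{eq:init}, this gives $\gamma^{-2}(H+\nu)^2\le(1-\epsilon)^2R_0$, so the slack in \eqref{eq:C1} is at least $\epsilon R_0\ge\epsilon\beta/2$. Thus \eqref{eq:C1}--\eqref{eq:C3} all hold with slack at least $\epsilon^4/(2M^2)$.
\end{proof}

\begin{remark}
Every level certified by \cite[Theorem~1]{SF} for a lifted model is certified by Theorem~\ref{thm:main}, because the controller obtained there is admissible. In the present terms, that result uses the storage functions $b\,z^TR_0(k)^{-1}z+bf_2r^2$, where $R_0(k)$ is its matrix variable. Their conjugates are quadratic, and the coefficient of $\nu^2$ is the same for all $k$.
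\end{remark}

Discarding both the stored scalar and the time dependence costs only a bounded factor.

\begin{corollary}\label{cor:static}
If $\gamma>\sqrt2\,\gamma^\star$, the conditions of Theorem~\ref{thm:main} are feasible with $\bar h=0$. A static, time-invariant, possibly nonlinear controller then attains $J<\gamma$.
\end{corollary}

\begin{proof}
Choose $\epsilon$ with $2\gamma_\epsilon^2<\gamma^2$. The relations \eqref{eq:psi}--\eqref{eq:inf} do not depend on \eqref{eq:eps}. Take $S=(S_0+S_\infty)/2$ and $g=g_*/2$. Then \eqref{eq:C3} follows from \eqref{eq:two} and \eqref{eq:inf}. By \eqref{eq:psi}, $S+g\nu^2\ge R/2$, so \eqref{eq:init} gives \eqref{eq:C1}.
\end{proof}

The parameter $\xi$ can absorb lifting errors that are bounded in proportion to the lifted state and the inputs, such as those considered in \cite{SSWBA}. The guarantee then carries over to the nonlinear system.

\begin{corollary}\label{cor:nl}
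Suppose that $C,D$ are constant and that the conditions of Theorem~\ref{thm:main} hold. Let the system $x_{k+1}=f(x_k,u_k,d_k)$, the maps $\Phi,\mu$, and the sets $\mathbb X,\mathbb U$ satisfy the following:
\begin{enumerate}[(a)]
\item $|C\Phi(x)+Du|<\gamma$ implies $(x,u)\in\mathbb X\times\mathbb U$;
\item for $(x,u)\in\mathbb X\times\mathbb U$ and $|d|\le1$, the point $\delta=\mu(\Phi(x))$ lies in $\D$, and some $\xi\in\Xi$ satisfies
\[
\Phi(f(x,u,d))=A(\delta,\xi)\Phi(x)+B_1(\delta,\xi)d+B_2(\delta,\xi)u.
\]
\end{enumerate}
Apply the controller with $z_k=\Phi(x_k)$ and $\delta_k=\mu(z_k)$. If $\Phi(x_0)\in\I$ and $\|d\|\le1$, then $(x_k,u_k)\in\mathbb X\times\mathbb U$ for all $k$, $z\in\ell_2$, and $\|e\|<\gamma$.
\end{corollary}

\begin{proof}
Assume inductively that $\Phi(x_0),\dots,\Phi(x_k)$ begins a closed-loop trajectory of \eqref{eq:plant} with the same past controls, disturbances, and measured parameters. Continue it with arbitrary parameters and zero disturbance. Then $|e_k|<\gamma$, so $x_k\in\mathbb X$ and $\mu(\Phi(x_k))\in\D$. Continuing with this value of $\delta_k$ shows that the applied control lies in $\mathbb U$. Now (b) supplies $\xi_k$ and completes the induction. The claims follow from Theorem~\ref{thm:main}.
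\end{proof}

\subsection{Reduction to Linear Programming}

Fix $\gamma$, $\bar h$, and a mesh $\sigma\in(0,1]$. Choose $\sigma$-nets of the unit spheres of $\K$ and $\R^N$, symmetric under $\zeta\mapsto-\zeta$, and $\sigma$-nets of the index sets of \eqref{eq:C1}--\eqref{eq:C3}. A net in an ambient space of dimension $n$ is taken to have $O(\sigma^{-n})$ points. For $f\in\{S,R_0,\dots,R_{\bar h-1}\}$, let $f_i$ be its value at the net point $\eta_i$. Let $\bar f(\eta)=|\eta|^2f_i$, where $\eta_i$ is a nearest net point to $\eta/|\eta|$, and let $\bar f(0)=0$.

Suppose that $\Lambda\ge\max\{1,g,\tau\}$ and that each $f$ is $\Lambda$-Lipschitz on its sphere, with values in $[0,2\Lambda]$. The quantities $H,\hat\zeta,\hat\nu,\hat v,\hat b$ are bounded and Lipschitz on the index sets. Hence the slack of each inequality is $O(\Lambda)$-Lipschitz in its index, and replacing each $f$ by $\bar f$ changes it by $O(\sigma\Lambda)$. Fix $c_0\ge1$ such that moving the index by at most $\sigma$ and making this replacement change the slack by less than $c_0\sigma\Lambda$ in total. The constant $c_0$ depends only on $n_u$, on bounds and Lipschitz constants of the plant matrices, and on upper bounds for $\max_\I|z|$ and $1/\gamma$.

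The linear program $\mathrm{LP}(\gamma,\bar h,\sigma)$ has the variables $f_i,g,\tau,\Lambda$ and the following constraints:
\begin{enumerate}[(a)]
\item $\Lambda\ge1$, and all $f_i,g,\tau$ lie in $[\sigma,\Lambda]$;
\item the values $f_i$ agree at symmetric net points, and $|f_i-f_j|\le\Lambda|\eta_i-\eta_j|$;
\item \eqref{eq:C1}--\eqref{eq:C3}, with each $f$ replaced by $\bar f$, hold at the net points with slack at least $c_0\sigma\Lambda$.
\end{enumerate}

\begin{thm}\label{thm:lp}
An admissible controller with $J<\gamma$ exists if and only if $\mathrm{LP}(\gamma,\bar h,\sigma)$ is feasible for some $\bar h$ and $\sigma$. Suppose in addition that $0<\gamma^\star<\infty$ and that, for some $c$, all trajectories of \eqref{eq:plant} satisfy
\begin{equation}\label{eq:det}
\|z\|^2+\|u\|^2\le c\,(\|e\|^2+|z_0|^2+\|d\|^2).
\end{equation}
Then, for $\gamma=(1+\alpha)\gamma^\star$ with $0<\alpha\le1$, the program is feasible with $\bar h=O(\alpha^{-2})$ and $1/\sigma=O(\alpha^{-5})$. The constants depend on the plant and on $\I$. Its size is thus polynomial in $1/\alpha$, with a degree that depends only on the dimensions.
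\end{thm}

\begin{proof}
Given a feasible point, set $f(\eta)=\min_i\{f_i+\Lambda|\eta-\eta_i|\}$ on the sphere. This function is even, is $\Lambda$-Lipschitz, interpolates the $f_i$, and takes values in $[\sigma,2\Lambda]$. Its homogeneous extension lies in $\cH$. By the choice of $c_0$, \eqref{eq:C1}--\eqref{eq:C3} hold on their whole index sets, and Theorem~\ref{thm:main} supplies the controller.

Conversely, take the solution constructed in the necessity part of that theorem. Each of its functions is the restriction of a convex function on the ambient space with values in $[0,|\eta|^2/\epsilon]$. It is therefore $4/\epsilon$-Lipschitz on the unit ball. The values on the spheres, as well as $g$ and $\tau$, lie in $[\epsilon/(2M),1/\epsilon]$, and all slacks are at least $\epsilon^4/(2M^2)$. The sampled values are thus feasible with $\Lambda=4/\epsilon$ as soon as $2c_0\sigma\Lambda\le\epsilon^4/(2M^2)$, that is,
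\[
\sigma\le\frac{\epsilon^5}{16c_0M^2}.
\]
Under \eqref{eq:det}, every admissible controller gives $\gamma_\epsilon^2\le J^2+\epsilon+\epsilon c(J^2+\max_\I|z|^2+1)$. Hence $\gamma_\epsilon^2\le(\gamma^\star)^2+O(\epsilon)$, and \eqref{eq:eps} holds when $\epsilon$ is a small fixed multiple of $\alpha$. The bounds on $\bar h=\lceil M/\epsilon^2\rceil$ and $\sigma$ follow.
\end{proof}

For the lifted models of \cite{SF}, \eqref{eq:det} holds if $(A,C)$ is detectable and all control penalty weights are nonzero. Indeed, $e$ then bounds both $u$ and $Cz$, and a stabilizing output injection bounds $z$.

\section{Multiplier Analysis}\label{sec:analysis}

In this section, the plant is LTI. We say that a \emph{bank of size $m$ certifies $\gamma$} if there are gains $K_j$, matrices $X_j\succ0$, and scalars $\lambda_j>0$, for $j=1,\dots,m$, such that
\begin{gather}
|(C+DK_j)z|^2+\big|X_j^{1/2}\big((A+B_2K_j)z+B_1d\big)\big|^2<z^TX_jz+\lambda_j|d|^2\quad\text{for all }(z,d)\ne0,\label{eq:bank1}\\
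\min_j\,(z^TX_jz+\lambda_j)<\gamma^2\quad\text{for all }z\in\I.\label{eq:bank2}
\end{gather}
The associated controller selects a minimizing index at $z_0$ and applies $u_k=K_jz_k$ from then on. It is admissible, and summing \eqref{eq:bank1} shows that $J<\gamma$. Let $\gamma^{(m)}$ be the infimum of the levels certified by banks of size $m$.

For a vector $x$, a matrix $T$, and $\lambda>\|T\|^2$, put
\[
\phi_\lambda(x,T)=\sup_w\,\{|x+Tw|^2-\lambda|w|^2\}=x^T(I-\lambda^{-1}TT^T)^{-1}x.
\]
Part (i) of the next lemma is the S-lemma. Part (ii) shows that $m$ multipliers, chosen without knowledge of $x$, are nearly as good as the optimal one.

\begin{lemma}\label{lem:S}
\begin{enumerate}[(i)]
\item For $r\ge0$, we have $\max_{|w|\le r}|x+Tw|^2=\inf_{\lambda>\|T\|^2}\{\phi_\lambda(x,T)+\lambda r^2\}$.
\item Let $\gamma>0$, $\max_{|w|\le1}|x+Tw|\le\gamma$, and $s=\gamma^2/(4m(m+1))$. Then, for some $j\in\{1,\dots,m\}$, the multiplier $\lambda=\|T\|^2+j^2s$ satisfies $\phi_\lambda(x,T)+\lambda\le\gamma^2+s$.
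\end{enumerate}
\end{lemma}

\begin{proof}
Let the unit vector $w_0$ maximize $|x+Tw|$ over the unit ball. The trust-region optimality conditions \cite{MS} provide $\lambda_0=\|T\|^2+t_0$, with $t_0\ge0$, such that $T^T(x+Tw_0)=\lambda_0w_0$. For $w=w_0+v$ and $\lambda=\|T\|^2+t$ with $t>0$,
\begin{align*}
|x+Tw|^2-\lambda(|w|^2-1)&=|x+Tw_0|^2-v^T(\lambda I-T^TT)v-2(t-t_0)w_0^Tv\\
&\le|x+Tw_0|^2+(t-t_0)^2/t.
\end{align*}
Letting $t\downarrow t_0$ gives the nontrivial inequality in (i) for $r=1$. Scaling covers $r>0$, and letting $\lambda\to\infty$ covers $r=0$.

For (ii), note that $\lambda_0=(Tw_0)^T(x+Tw_0)\le\gamma\|T\|$. Hence
\[
0\le t_0\le\gamma\|T\|-\|T\|^2\le\gamma^2/4=m(m+1)s.
\]
Choose $j$ with $j(j-1)s\le t_0\le j(j+1)s$. For $t=j^2s$, we obtain $(t-t_0)^2/t\le s$.
\end{proof}

\begin{thm}\label{thm:lti}
For every LTI plant of the form \eqref{eq:plant}, every nonempty compact $\I$, and every $m\ge1$,
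\[
\gamma^\star\le\gamma^{(m)}\le\kappa_m\gamma^\star,\qquad\kappa_m=\frac{2m+1}{2\sqrt{m(m+1)}}.
\]
For each $m$, no smaller constant is valid for all such plants and sets.
\end{thm}

\begin{proof}
The first inequality was noted above, and sharpness is proved in Section~\ref{sec:ex1}. For the second inequality, let $\gamma>\gamma^\star$ and choose $\epsilon$ with $\gamma_\epsilon\le\gamma$. Write $\ell=|Cz+Du|^2+\epsilon|z|^2+\epsilon|u|^2$ and $z_+=Az+B_1d+B_2u$. Starting from $U_0=V_{0,\lambda}=0$, define
\begin{align*}
U_{L+1}(z,r)&=\inf_u\Big\{\ell+\sup_{r_+\ge0,\ |d|^2+r_+^2\le r^2}U_L(z_+,r_+)\Big\},\\
V_{L+1,\lambda}(z)&=\inf_u\Big\{\ell+\sup_d\big[V_{L,\lambda}(z_+)-\lambda|d|^2\big]\Big\}.
\end{align*}
By \eqref{eq:W2} and induction, $U_L\le W$. We claim that there are matrices $E_L,T_L$, with $\|T_L\|$ nondecreasing, such that
\begin{equation}\label{eq:rep}
U_L(z,r)=\max_{|w|\le r}|E_Lz+T_Lw|^2,\qquad V_{L,\lambda}(z)=\phi_\lambda(E_Lz,T_L)\quad\text{for }\lambda>\|T_L\|^2.
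\end{equation}
The resulting formula for $U_L$ as an infimum over $\lambda$ appears in \cite{MRa} under further assumptions, which we do not need.

For $L=0$, take zero matrices. Given \eqref{eq:rep}, stack the terms to write
\[
\ell+|E_Lz_++T_Lw|^2=|Ez+Gu+Tw'|^2,\qquad w'=(d,w).
\]
Here $\|T\|\ge\|T_L\|$. Then $U_{L+1}=\inf_u\max_{|w'|\le r}|Ez+Gu+Tw'|^2$, and $V_{L+1,\lambda}=\inf_u\phi_\lambda(Ez+Gu,T)$ for $\lambda>\|T\|^2$. Let the columns of $Y$ be an orthonormal basis of $\ker G^T$. For $Z\succ0$,
\[
\min_u\,(x+Gu)^TZ^{-1}(x+Gu)=x^TY(Y^TZY)^{-1}Y^Tx.
\]
With $Z=I-\lambda^{-1}TT^T$, this gives the second identity in \eqref{eq:rep} for
\[
E_{L+1}=\begin{bmatrix}Y^TE\\0\end{bmatrix},\qquad T_{L+1}=\diag(Y^TT,\ \|T\|).
\]
Since $\|T_{L+1}\|=\|T\|$, the first identity follows by applying Lemma~\ref{lem:S}(i) to $T$, exchanging the infima over $u$ and $\lambda$, and applying it again to $T_{L+1}$. This proves the claim.

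By \eqref{eq:rep} and \eqref{eq:W1}, $|E_Lz|^2\le M|z|^2$, and $\|T_L\|^2$ increases to a limit $\lambda_\infty\le M$. Fix $\lambda>\lambda_\infty$. The quadratic forms $V_{L,\lambda}$ are nondecreasing in $L$, because their recursion is monotone, and are bounded by $M|z|^2/(1-\lambda_\infty/\lambda)$. They converge to a quadratic form $V_\lambda(z)\ge\epsilon|z|^2$. The minimizing controls are linear in $z$ and satisfy $\epsilon|u|^2\le V_\lambda(z)$, so their gains have a limit point $K$. For $u=Kz$, passing to the limit gives
\begin{equation}\label{eq:lim}
\ell+V_\lambda(z_+)\le V_\lambda(z)+\lambda|d|^2\quad\text{for all }z,d.
\end{equation}

Let $s=\gamma^2/(4m(m+1))$ and $\lambda_j=\lambda_\infty+j^2s$. For $z\in\I$, we have $U_L(z,1)\le\gamma^2$. As $\phi_\lambda$ is nonincreasing in $\lambda$, Lemma~\ref{lem:S}(ii) yields
\[
\min_j\,\{V_{L,\lambda_j}(z)+\|T_L\|^2+j^2s\}\le\gamma^2+s=\kappa_m^2\gamma^2.
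\]
Letting $L\to\infty$ gives $\min_j\{V_{\lambda_j}(z)+\lambda_j\}\le\kappa_m^2\gamma^2$. Take $X_j$ to be the matrix of $V_{\lambda_j}$ and $K_j$ the corresponding gain. Since $\ell$ contains $\epsilon|z|^2$, \eqref{eq:lim} implies \eqref{eq:bank1} after an arbitrarily small increase of $\lambda_j$. Thus $\gamma^{(m)}\le\kappa_m\gamma$, and we let $\gamma\downarrow\gamma^\star$.
\end{proof}

\begin{corollary}\label{cor:SF}
For an LTI lifted model with $\I=\varepsilon(P)\times\varepsilon(Q)$, the LMIs of \cite[Corollary~1]{SF} are feasible whenever $\gamma>(3/\sqrt8)\,\gamma^\star$. This constant cannot be lowered.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lti}, some $(K,X,\lambda)$ certifies $\gamma$. In the variables of \cite{SF}, take $b=\gamma$, $R=\gamma X^{-1}$, $S=KR$, and $f_2=\lambda/\gamma$. By Schur complements, the first LMI there is \eqref{eq:bank1}, and the other two require
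\[
\gamma^{-1}\Gamma^TX\Gamma\prec\diag(f_{11}I,f_{12}I),\qquad f_{11}+f_{12}<\gamma-f_2,
\]
where $\Gamma=\diag(P^{-1/2},Q^{-1/2})$. By semidefinite duality, the infimum of $f_{11}+f_{12}$ subject to the matrix inequality is the maximum of $\gamma^{-1}\mathrm{tr}(\Gamma^TX\Gamma Z)$ over all $Z\succeq0$ whose two diagonal blocks have unit trace. With two equality constraints, an extreme point of rank $\rho$ satisfies $\rho(\rho+1)/2\le2$ \cite{Pa}, so the maximum is attained at rank one. It therefore equals $\gamma^{-1}\max_\I z^TXz$, which is less than $\gamma-f_2$ by \eqref{eq:bank2}. Sharpness is proved in Section~\ref{sec:ex1}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Sharpness of the Multiplier Bounds}\label{sec:ex1}

Consider the LTI plant
\[
z^{[1]}_{k+1}=\tfrac12\big(z_k^{[3]}+z_k^{[4]}\big)+d_k,\qquad z^{[2]}_{k+1}=\tfrac{\sqrt3}2\big(z_k^{[3]}-z_k^{[4]}\big),\qquad z^{[3]}_{k+1}=z^{[4]}_{k+1}=0,
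\]
with $e=(z^{[1]},z^{[2]},u)$. Up to sign, its three input directions are the unit vectors at $120^\circ$ that give the familiar gap $9/8$ in the semidefinite relaxation of the maximum cut of a triangle. Put $a=(z_0^{[3]}+z_0^{[4]})/2$ and $a'=\sqrt3(z_0^{[3]}-z_0^{[4]})/2$. If $z_0^{[1]}=z_0^{[2]}=0$, then
\[
\|e\|^2=a'^2+(a+d_0)^2+\sum_{k\ge1}d_k^2+\|u\|^2.
\]
Thus $u=0$ is optimal, and its worst-case cost is $a'^2+(|a|+1)^2$. For any controller and $\lambda=1+t$ with $t>0$,
\begin{equation}\label{eq:ex}
\sup_d\,\{\|e\|^2-\lambda\|d\|^2\}+\lambda\ge a'^2+(|a|+1)^2+\frac{(t-|a|)^2}t.
\end{equation}

First let $\I$ be the arc on which $z_0^{[1]}=z_0^{[2]}=0$, $0\le a\le1$, and $a'=\sqrt{4-(a+1)^2}$. Then $\gamma^\star=2$. Suppose a bank of size $m$ certifies $\sqrt{4+s}$, where $s>0$. The closed-loop $\ell_2$-gain is at least one, so \eqref{eq:bank1} forces $\lambda_j>1$. Write $\lambda_j=1+s\rho_j^2$ with $0<\rho_1\le\dots\le\rho_m$. By \eqref{eq:ex}, the intervals
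\[
[\,s\rho_j(\rho_j-1),\ s\rho_j(\rho_j+1)\,],\qquad j=1,\dots,m,
\]
cover $[0,1]$. If $\rho_j\le j$ for all $j$, this implies $sm(m+1)\ge1$. Otherwise, let $j$ be the first index with $\rho_j>j$. The points just to the right of $sj(j-1)$ are then uncovered, so $sj(j-1)\ge1$. In both cases, $4+s\ge4+1/(m(m+1))=4\kappa_m^2$. Hence $\gamma^{(m)}\ge\kappa_m\gamma^\star$ for every $m$.

Now let $\I=\varepsilon(P)\times\varepsilon(Q)$ with $P=\diag(\eta^{-2},\eta^{-2},1)$, $Q=1$, and $\eta>0$. The convex function $a'^2+(|a|+1)^2$ equals $4$ at the four points $z_0^{[3]},z_0^{[4]}\in\{-1,1\}$, so $(\gamma^\star)^2\le4+\eta^2$. The set $\I$ contains both endpoints of the arc. The endpoint $a=1$ forces $\lambda>1$ in any bound \eqref{eq:common}, and \eqref{eq:ex} then gives
\[
\chi+\lambda\ge4+\max\{t,\ (1-t)^2/t\}\ge9/2.
\]
Letting $\eta\to0$ proves sharpness in Corollary~\ref{cor:SF}. The same loss affects every method that produces a bound \eqref{eq:common}, whatever its storage function, controller, or horizon. This includes \cite[Theorem~1]{SF} and the case $\bar h=0$ of Theorem~\ref{thm:main}.

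\subsection{An Unbounded Gap for Linear Controllers}

This example adapts the classical fact that a quotient map from $\ell_1$ onto a Euclidean space of large dimension has no linear right inverse of small norm; see \cite{Pi}. Let the columns of $E\in\R^{n\times p}$ be unit vectors that form a $1$-net of the unit sphere. Every unit vector has inner product at least $1/2$ with some column, so their convex hull contains the ball of radius $1/2$. Hence $Eu'=x$ always has a solution with $|u'|_1\le2|x|$, where $|\cdot|_1$ is the $\ell_1$-norm.

Take $z=(x,s,w)$, $u=(u',u'')\in\R^{2p}$, $\delta\in[-1,1]^p$, $B_1=0$, and
\[
x_{k+1}=0,\qquad s_{k+1}=u_k',\qquad w_{k+1}=\big(\sqrt n\,(x_k-Eu_k'),\ \sqrt p\,(s_k-u_k''),\ \delta_k^Tu_k''\big),\qquad e_k=w_k.
\]
As in \cite{SF}, the parameter enters only the input matrix, and does so affinely. Let $\I=\{(x,0,0)\mid|x|\le1\}$. Choosing $u_k'$ as above for $x=x_k$, and $u_k''=s_k$, gives an admissible controller with $J\le2$. Theorem~\ref{thm:main} therefore certifies every $\gamma>2$.

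Now consider any controller whose first input is linear in $z_0$. Fix $\delta_0=0$ and write $u_0'=Lx_0$. The output $e_1$ shows that $\|I-EL\|\le J/\sqrt n$, so $\mathrm{tr}(EL)\ge n-\sqrt n\,J$. If $\delta_1$ is the sign vector of $s_1=Lx_0$, then
\[
|Lx_0|_1=\delta_1^Ts_1\le|\delta_1^Tu_1''|+\sqrt p\,|s_1-u_1''|\le\sqrt2\,|e_2|\le\sqrt2\,J.
\]
Thus $|Lx|_1\le\sqrt2J|x|$ for all $x$. Averaging over a standard Gaussian vector shows that the rows $l_i$ of $L$ satisfy $\sqrt{2/\pi}\sum_i|l_i|\le\sqrt{2n}\,J$. Since $\mathrm{tr}(EL)\le\sum_i|l_i|$, we obtain
\[
J\ge\frac{\sqrt n}{1+\sqrt\pi}.
\]
This applies to static, dynamic, time-varying, and path-dependent linear controllers alike. Enlarging $\I$ slightly to a product of nondegenerate ellipsoids preserves the lower bound and changes the upper bound arbitrarily little. Theorem~\ref{thm:main} can therefore improve on any synthesis method that returns a linear controller by an arbitrarily large factor.

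\section{Limitations}

The linear programs of Theorem~\ref{thm:lp} grow exponentially with the dimensions, whereas the LMIs of \cite{SF} have polynomial size. They show that the optimal level can be approached by convex programming, but they are not a practical tool for large lifted models, and no numerical study is reported. The controller of Theorem~\ref{thm:main} is nonlinear in general and is defined through optimization problems.

Necessity refers to the model \eqref{eq:plant} with freely varying parameters. A design that exploits rate bounds or the relation $\delta=\mu(z)$ may do better on the nonlinear system, and Corollary~\ref{cor:nl} assumes that a valid description of the lifting error is available. Measurement noise, output feedback, and feedthrough from $d$ to $e$ are not treated. Finally, Theorem~\ref{thm:lti} is proved only for LTI plants. For LPV plants, we have shown only that the best constant in the feasibility statement of Corollary~\ref{cor:static} lies between $3/\sqrt8$ and $\sqrt2$.

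\section{Conclusion}\label{sec:con}

For lifted LPV models with exactly measured states, worst-case synthesis under uncertain initial conditions has an exact convex description. It is obtained by conjugating the storage function in both the state and the remaining disturbance norm, and it reduces to a family of finite linear programs. For LTI plants, the worst-case loss of a bank of $m$ gains and multipliers is exactly $(2m+1)/(2\sqrt{m(m+1)})$. Two questions remain open: which function classes make the conditions tractable in high dimensions, and what the exact loss of a common multiplier is for LPV plants.

\end{document}
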